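\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}

\newcommand{\Eventually}{\Diamond}
\newcommand{\Next}{{\bigcirc}}
\newcommand{\weakpref}{\trianglerighteq}
\newcommand{\minimal}{\mathsf{Min}}
\newcommand{\Post}{\mathsf{Post}}
\newcommand{\MP}{\mathsf{MP}}
\newcommand{\up}{{\uparrow}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\I}{\mathsf{I}}
\newcommand{\Deny}{\mathsf{Deny}}
\newcommand{\Fix}{\mathsf{Fix}}
\newcommand{\Select}{\mathsf{Select}}
\newcommand{\Audit}{\mathsf{Audit}}
\newcommand{\act}[1]{\mathtt{#1}}
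\newcommand{\nm}[1]{\langle #1\rangle}

\title{Non-dominated Strategies in Concurrent Stochastic Games with Incomplete Preferences over Temporal Objectives\\ Can Require Triply Exponential Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kulkarni, Fu, and Topcu proposed non-dominated almost-sure winning as a solution concept for two-player concurrent stochastic games with incomplete preferences over goals in linear temporal logic on finite traces (LTL$_f$). A strategy qualifies if, against each fixed strategy of the opponent, no alternative has better least preferred outcomes. We determine the cost of meeting this definition. Deciding whether such a strategy exists, given the game, the formulas and the preferences, is 2EXPSPACE-complete. For $k$ goals, the worst-case number of memory states needed on top of the preference automaton is $2^{2^{\Theta(2^k/\sqrt{k})}}$. The lower bound holds for instances of size polynomial in $k$. Hence no method that returns a memoryless strategy on the product game, including the proposed rank-based method, finds a non-dominated strategy whenever one exists. If the preferences are complete or the goals are mutually exclusive, then doubly exponential time and memory suffice.
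\end{abstract}

\section{Introduction}

An agent acting in a stochastic and adversarial environment often has several temporal goals, and its user may rank only some of them. \citet{kft} model this situation as a concurrent stochastic game with a preorder on LTL$_f$ formulas. They call a strategy \emph{non-dominated almost-sure winning} (ND-ASWin) if, whichever strategy the opponent follows, the agent has no alternative with better least preferred outcomes. Their synthesis procedure forms the product of the game with a preference automaton, assigns an integer rank to each state, and solves one almost-sure reachability game per rank.

That procedure optimizes the worst rank over all opponent strategies. The definition compares strategies against each opponent strategy separately, and the two requirements differ (Example~\ref{ex:pennies}). We ask how far the approach can be repaired. Could a finer metric, or some other algorithm on the product game, find an ND-ASWin strategy whenever there is one?

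Earlier results suggest that it could. Remorse-free dominance \citep{df} and good-enough synthesis \citep{ak} also compare a strategy with its alternatives in each fixed environment. For an LTL or LTL$_f$ goal, the existence of a dominant strategy is 2EXPTIME-complete \citep{adr23}, as are best-effort synthesis \citep{adr21} and ordinary LTL$_f$ synthesis \citep{dv15}. In stochastic games with lexicographic reachability and safety objectives, memory exponential in the number of objectives suffices \citep{ckww}. The closest lower bound we know is due to \citet{glm}, who prove NEXPTIME-hardness for stochastic games with Boolean combinations of qualitative reachability objectives. Their hardness, like ours, rests on which targets are reached with positive probability. Their winning condition is an arbitrary Boolean formula over these events, whereas ours is one fixed dominance relation between two strategy profiles.

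We show that the answer is negative. \citet{kft} identify two difficulties of their setting: preferences are incomplete, and they are \emph{combinative}, meaning that a trace can satisfy several goals. With only one of these features, doubly exponential memory is enough. Together they cost a further exponential.

\medskip\noindent\textbf{Contributions.}
All results are for the model of \citet{kft}: moves are concurrent, strategies observe the sequence of states, and they stop after finitely many steps.

\begin{enumerate}
\item \textbf{Memory.} If a game with $k$ goals has an ND-ASWin strategy, then it has one with $2^{2^{O(2^k/\sqrt k)}}$ memory states on top of the product game (Corollary~\ref{cor:upper}). We construct instances of size polynomial in $k$ in which such strategies exist and all of them need $2^{2^{\Omega(2^k/\sqrt k)}}$ memory states (Theorem~\ref{thm:memory}). The product game is only doubly exponential, so the smallest such strategy is superpolynomially larger than the product.

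\item \textbf{Complexity.} With the goals given as formulas, the existence of an ND-ASWin strategy is 2EXPSPACE-complete (Theorem~\ref{thm:complete}). Both lower bounds hold even when each outcome of the game is comparable to at most one other outcome.

\item \textbf{Source of the blow-up.} If the preferences are complete or the goals are mutually exclusive, then the problem is in 2EXPTIME and $2^{4^k}$ memory states suffice (Corollary~\ref{cor:upper}).
\end{enumerate}

\section{Preliminaries}

\textbf{Notations.}
For a subset $X$ of a finite poset, $\minimal(X)$ is its set of minimal elements and $\up X$ is its upward closure. We have $\minimal(\up X)=\minimal(X)$ and $\up(X\cup Y)=\up X\cup\up Y$. We write $h\sqsubseteq h'$, and say that $h'$ \emph{extends} $h$, if $h$ is a prefix of $h'$, possibly equal to it.

\subsection{Game Model}

A \emph{game} is a tuple $G=\langle S,A_1\times A_2,T,s_0,AP,L\rangle$. It has finite sets of states and actions, a transition function $T$ that maps a state and a pair of actions to a distribution on $S$, an initial state $s_0$, and a labeling $L:S\to 2^{AP}$. A \emph{history} is a finite path from $s_0$, and its \emph{trace} is its sequence of labels. A \emph{sink} is a state whose only successor is itself.

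A \emph{strategy} of player P$i$ is a partial map from histories to distributions on $A_i$. It \emph{stops} at the histories where it is undefined. As in \citet[Definition~2]{kft}, strategies are \emph{proper}: they stop at some prefix of every infinite path. The \emph{tree} of a strategy consists of the histories on all of whose proper prefixes it is defined. This tree is finite by K\"onig's lemma. Values outside it are irrelevant, so proper strategies can be identified with strategies of finite domain.

A profile $(\pi_1,\pi_2)$ \emph{reaches} the history $s_0$. It reaches $hs$ if it reaches $h$, neither strategy stops at $h$, and the next state is $s$ with positive probability. A \emph{play} of the profile is a reached history at which one of the strategies stops. Every reached history extends to a play.

\subsection{Preference Modeling}

Let $\Phi$ be a set of $k$ LTL$_f$ formulas \citep{dv13}, called \emph{goals}, with a preorder $\weakpref$. We use the operators $\Next$ (strong next) and $\Eventually$ (eventually). The induced preference on words is that of \citet{rkf}, who assume that each word satisfies some goal. Let $\MP(w)$ be the set of maximal goals among those that $w$ satisfies. Then
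\[
w\succeq w' \iff \text{for each }\varphi\in\MP(w)\text{ there is }\varphi'\in\MP(w')\text{ with }\varphi\weakpref\varphi'.
\]
Equivalently, $\up\MP(w)\subseteq\up\MP(w')$. An \emph{outcome} is an indifference class of $\succeq$, and $\calO$ denotes the poset of outcomes. It embeds in $(2^\Phi,\supseteq)$. The outcome of a history is the class of its trace.

\subsection{Product Game}

Let $\ell$ be the length of the input $(G,\Phi,\weakpref)$. The preference automaton runs a deterministic automaton for each goal in parallel. Its product $H$ with $G$ has a state set $V$ of size $2^{2^{O(\ell)}}$, has an initial state $v_0$, and can be built in doubly exponential time. The histories of $G$ and $H$ correspond bijectively. The outcome of a history depends only on its last state $v$ in $H$, and is denoted $o(v)$. Each state of $H$ has at most $|S|$ successors.

A strategy has \emph{$m$ memory states} if there is a deterministic $m$-state machine reading the transitions of $H$ such that the strategy's decision depends only on the current states of the machine and of $H$. The preference automaton is thus not counted as memory.

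\section{Problem Formulation}

Let $\Omega(\pi_1,\pi_2)\subseteq\calO$ be the set of outcomes of the plays of a profile. The following restates Definitions~6 and~7 of \citet{kft}, where we take the paths produced by a profile to be its completed plays.

\begin{definition}[ND-ASWin]\label{def:nd}
For $X,Y\subseteq\calO$, write $X\gg Y$ if
\begin{enumerate}
\item there are no $x\in\minimal(X)$ and $y\in\minimal(Y)$ with $y\succ x$, and
\item there are $x\in\minimal(X)$ and $y\in\minimal(Y)$ with $x\succ y$.
\end{enumerate}
A pair $(\pi_2,\pi_1')$ \emph{refutes} a P1 strategy $\pi_1$ if $\Omega(\pi_1',\pi_2)\gg\Omega(\pi_1,\pi_2)$. The strategy $\pi_1$ is \emph{ND-ASWin} if no pair refutes it.
\end{definition}

We call $(\pi_1,\pi_2)$ the \emph{actual profile} and $(\pi_1',\pi_2)$ the \emph{deviation}.

\begin{example}\label{ex:pennies}
Consider one round of matching pennies with outcomes $\mathit{win}\succ\mathit{lose}$, where stopping at once gives $\mathit{lose}$. For each $\pi_1$, some deterministic $\pi_2$ produces $\mathit{lose}$ with positive probability. Some $\pi_1'$ surely wins against this $\pi_2$. So no ND-ASWin strategy exists, although Algorithm~1 of \citet{kft} returns a strategy. Their Theorem~2 therefore does not hold for the definition as stated: an alternative that improves the rank against one opponent strategy need not improve it against all.
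\end{example}

Our lower bounds concern Definition~\ref{def:nd}. They do not apply to the different task of optimizing the rank guaranteed against all opponent strategies.

\begin{problem}\label{prob}
Given $G$, $\Phi$ and $\weakpref$, decide whether P1 has an ND-ASWin strategy.
\end{problem}

\section{Main Results}

\subsection{Types: A Summary of a Strategy}

We begin with the upper bounds. Let $\calU$ be the family of upward closed subsets of $\calO$, including $\emptyset$, and let $D=|\calU|$. Write $U_v(\pi_1,\pi_2)$ for $\up\Omega(\pi_1,\pi_2)$ in the game $H$ started at $v$.

\begin{definition}[Type]
The \emph{type} of a P1 strategy $\pi$ starting at $v$ is
\[
\tau(v,\pi)=\{(U_v(\pi,\pi_2),\,U_v(\pi',\pi_2)) \mid \pi_2\text{ a P2 strategy},\ \pi'\text{ a P1 strategy}\}\subseteq\calU^2 .
\]
\end{definition}

There are at most $2^{D^2}$ types. A strategy $\pi$ is ND-ASWin exactly when $\tau(v_0,\pi)$ contains no pair $(Y,X)$ with $X\gg Y$.

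For nonempty $B\subseteq A_1$ and $C\subseteq A_2$, let $\Post(v,B,C)$ be the set of states that follow $v$ with positive probability under some pair in $B\times C$. Let $R(v)$ be the set of all $U_v(\pi',\pi_2)$. By induction on the length of the longest play, these are the least sets such that $R(v)$ contains $\up\{o(v)\}$ and every union $\bigcup_{u\in\Post(v,B,C)}X_u$ with $X_u\in R(u)$.

\begin{lemma}\label{lem:type}
Let $O=\up\{o(v)\}$. If $\pi$ stops at $v$, then $\tau(v,\pi)=\{O\}\times R(v)$. Otherwise, let $B$ be the support of $\pi(v)$, and let $\pi_u$ be the continuation of $\pi$ after a move to $u$. Then $\tau(v,\pi)$ consists of $(O,O)$ and all pairs
\[
\Big(\bigcup_{u\in\Post(v,B,C)}Y_u,\ O\Big)
\quad\text{and}\quad
\Big(\bigcup_{u\in\Post(v,B,C)}Y_u,\ \bigcup_{u\in\Post(v,B',C)}X_u\Big),
\]
where $B'\subseteq A_1$ and $C\subseteq A_2$ are nonempty and $(Y_u,X_u)\in\tau(u,\pi_u)$ for each successor $u$ of $v$.
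\end{lemma}
\begin{proof}
The first claim is immediate. In the second, the three forms correspond to $\pi_2$ stopping at $v$, only $\pi'$ stopping at $v$, and neither stopping. The sets $B'$ and $C$ are the supports of $\pi'(v)$ and $\pi_2(v)$. Every listed combination occurs, because the continuations of $(\pi_2,\pi')$ at different successors can be chosen independently.
\end{proof}

\begin{theorem}\label{thm:types}
If an ND-ASWin strategy exists, then one exists with at most $2^{D^2}$ memory states. Given $H$, one can decide existence and compute such a strategy in time $|V|^{O(1)}2^{O(\ell D^2)}$.
\end{theorem}
\begin{proof}
Compute $R$ by fixed-point iteration. List each state $v$ with the type of the strategy that stops there. Then repeatedly choose a state $v$, a support $B$, and a listed type for each successor of $v$, and compute a type $\tau$ by Lemma~\ref{lem:type}. If $(v,\tau)$ is new, add it to the list and record these choices. The list has at most $|V|2^{D^2}$ entries, and each search for a new entry takes time $|V|^{O(1)}2^{O(\ell D^2)}$. By induction on the depth of its tree, the type of every strategy is eventually listed.

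Conversely, use types as memory states. At an initial entry $(v,\tau)$, stop. At any other entry, play uniformly on the recorded $B$ and switch to the type recorded for the observed successor. Each move leads to an earlier entry, so this strategy is proper. By induction along the list, its type from $(v,\tau)$ is $\tau$. It remains to look for an entry $(v_0,\tau)$ in which no pair $(Y,X)$ satisfies $X\gg Y$.
\end{proof}

\begin{corollary}\label{cor:upper}
If an ND-ASWin strategy exists, then one exists with $2^{2^{O(2^k/\sqrt k)}}$ memory states. If $\weakpref$ is complete or the goals are mutually exclusive, then $2^{4^k}$ memory states suffice and Problem~\ref{prob} is in 2EXPTIME.
\end{corollary}
\begin{proof}
The number $D$ counts the antichains of $\calO$, and each of them is an antichain of $2^\Phi$. By \citet{hansel}, the lattice $2^\Phi$ has at most $3^{\binom{k}{\lfloor k/2\rfloor}}$ antichains. Hence $D=2^{O(2^k/\sqrt k)}$. In both special cases, any one member of $\MP(w)$ determines the outcome of $w$. So $|\calO|\le k$ and $D\le 2^k$.
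\end{proof}

\subsection{Bounding the Horizon}

In general, Theorem~\ref{thm:types} gives triply exponential time. To obtain doubly exponential space, we show that a strategy never needs to run for longer than a polynomial in $|V|$ and $D$.

\begin{lemma}\label{lem:horizon}
If an ND-ASWin strategy exists, then one exists whose tree has depth at most $5D^4|V|$.
\end{lemma}
\begin{proof}
Let $\pi_1$ be an ND-ASWin strategy with a smallest tree. Consider a pair $\xi=(\pi_2,\pi_1')$ whose actual profile reaches a history $h$. Its \emph{mode} at $h$ is $1$ if the deviation also reaches $h$, and $0$ otherwise. Let $Y^h(\xi)$ be the upward closure of the outcomes of the actual plays that do not extend $h$. Define $X^h(\xi)$ in the same way for the deviation. For a mode $\mu$ and a \emph{target} $t=(Y^*,X^*)\in\calU^2$ with $X^*\gg Y^*$, put
\[
C_h^{t,\mu}=\{(Y,X)\in\calU^2\mid \text{some }\xi\text{ of mode }\mu\text{ at }h\text{ has }Y^h(\xi)\cup Y=Y^*\text{ and }X^h(\xi)\cup X=X^*\}.
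\]

We claim that if $h\sqsubseteq h'\sqsubseteq h''$ and $C_{h''}^{t,\mu}\ne\emptyset$, then $C_h^{t,\mu}\subseteq C_{h'}^{t,\mu}$. Let $\xi$ witness $(Y,X)\in C_h^{t,\mu}$, and let $\xi''$ witness some element of $C_{h''}^{t,\mu}$. Let $\xi'$ follow $\xi''$ on the extensions of $h$ and follow $\xi$ elsewhere. Its actual profile reaches $h'$. If $\mu=1$, so does its deviation, and if $\mu=0$, its deviation does not even reach $h$. So $\xi'$ has mode $\mu$ at $h'$. Compared with $Y^h(\xi)$, the set $Y^{h'}(\xi')$ gains only contributions from actual plays of $\xi''$ that extend $h$ but not $h'$. These lie in $Y^{h''}(\xi'')\subseteq Y^*$, so $Y^{h'}(\xi')\cup Y=Y^*$. The same argument applies to the deviation if $\mu=1$, and $X^{h'}(\xi')=X^h(\xi)$ if $\mu=0$. This proves the claim.

Along a branch of the tree, each set $C_h^{t,\mu}$ therefore grows until it possibly becomes empty for good. It changes at most $D^2+1$ times. The tuple of all these sets thus takes at most $2D^2(D^2+1)+1\le5D^4$ values on the branch. Suppose a branch has more than $5D^4|V|$ histories. Then two distinct histories $h\sqsubseteq h'$ have the same tuple and the same last state in $H$. Let $\tilde\pi_1$ behave from $h$ as $\pi_1$ does from $h'$, and agree with $\pi_1$ elsewhere. Its tree is smaller, so some pair $\xi$ refutes it. Let $t$ be the pair of upward closures of the actual and deviating outcome sets of this refutation.

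If the actual profile does not reach $h$, then $\xi$ also refutes $\pi_1$. Otherwise, let $\mu$ be the mode of $\xi$ at $h$. Let $Y$ and $X$ be the upward closures of the outcomes of those plays of $(\tilde\pi_1,\pi_2)$ and $(\pi_1',\pi_2)$ that extend $h$. Since $\tilde\pi_1$ and $\pi_1$ agree outside the extensions of $h$, we have $(Y,X)\in C_h^{t,\mu}=C_{h'}^{t,\mu}$. Take a witness for the latter membership, and replace its behavior from $h'$ by the behavior of $\xi$ from $h$. Against $\pi_1$, the resulting pair produces the target $t$. In both cases $\pi_1$ is refuted, a contradiction.
\end{proof}

\subsection{Queue Games}

Both lower bounds use a deterministic game played on a long queue. For an even $n\ge2$, let $J$ be the set of $n$-bit strings with exactly $n/2$ ones, and put
\[
\lambda=|J|=\tbinom{n}{n/2},\qquad N=2^{\lambda/2}.
\]
We read strings in $J$ as binary numbers with the most significant bit first. In increasing order, they index the $\lambda$ bits $x_j$ of a number $0\le x<N^2$, from the least to the most significant. The upper $\lambda/2$ bits of $x$ are exactly those whose index begins with $1$.

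\begin{definition}[Queue game]
A \emph{queue game} consists of an even $n\ge 2$ in unary, a finite set $Z$ with $z_0\in Z$ and $F\subseteq Z$, an alphabet $\Gamma$ with a blank symbol, and a map $\theta:Z\times\Gamma\times\{0,1\}^2\to Z\times\Gamma$. In round $p=0,\dots,N^2-1$, Adam picks a bit $c_p$ and then Eve picks a bit $d_p$. The new control state and the written symbol are
\[
(z_{p+1},\gamma_p)=\theta(z_p,r_p,c_p,d_p),
\]
where the read symbol $r_p$ is blank if $p<N$ and is $\gamma_{p-N}$ otherwise. Eve wins if $z_{N^2}\in F$.
\end{definition}

\begin{lemma}\label{lem:queue}
Deciding whether Eve has a winning strategy in a queue game is 2EXPSPACE-hard.
\end{lemma}
\begin{proof}
Space $s$ is contained in alternating time $O(s^2)$ \citep{cks}. So each language in 2EXPSPACE is decided by a one-tape alternating machine with binary branching whose computations on input $y$ all halt within $M=2^{2^{\mathrm{poly}(|y|)}}$ steps. Since $\lambda\ge2^{n/2}$, a polynomially large $n$ gives $N>M+|y|+2$.

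Write a configuration as cells $0,\dots,N$. Cell $0$ holds a marker, and the machine state is attached to the scanned cell. The control writes cell $i$ of configuration $a$ in round $a(N+1)+i$. It writes a marker in round $0$ and in each round that follows the reading of a marker. Configuration $0$ is hard-wired and padded with blanks.

When the control writes cell $i\ge1$ of configuration $a+1$, its last three read symbols are cells $i-1$, $i$ and $i+1$ of configuration $a$, with a marker in place of cell $N+1$. These symbols and the branching bit determine the new cell. The control stores the bits $c,d$ played when it last wrote a marker. It uses $c$ as the branching bit for a universal step and $d$ for an existential step. Halting configurations are repeated, and the control stays in $F$ once it has written an accepting state. There are enough rounds for $N-1>M$ configurations, and the control has polynomial size. Eve wins exactly when the machine accepts $y$.
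\end{proof}

\subsection{Encoding a Queue Game by Preferences}

We turn a queue game into an instance $(G,\Phi,\weakpref)$ in polynomial time. The queue is too long for the preference automaton to store, so $G$ draws each read symbol at random. After each round, P1 says whether it vouches for the simulated play. The construction ensures that a false or unsupported claim leads to a refutation.

\medskip\noindent\textbf{Outcomes and names.}
Let $W=\{0,1\}\times(\Gamma\cup\{*\})$, where $*$ is a new symbol. For each $\chi\in\{\E,\K,\I\}\cup(J\times W)$ we provide an \emph{upper} and a \emph{lower} outcome $\chi^+\succ\chi^-$. All other pairs are incomparable. Definition~\ref{def:nd} then says that $X\gg Y$ holds exactly when
\begin{enumerate}
\item[(D1)] no $\chi$ has $\chi^-\in X$, $\chi^+\in Y$ and $\chi^-\notin Y$, and
\item[(D2)] some $\chi$ has $\chi^+\in X$, $\chi^-\notin X$ and $\chi^-\in Y$.
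\end{enumerate}
The outcomes $\E^\pm$ will provide (D2). The outcome $\I^+$ is neutral, and the remaining outcomes can block a refutation through (D1).

A \emph{name} is a map $\alpha:J\to W$. For a number $x$ modulo $N^2$ and a \emph{tag} $g\in\Gamma\cup\{*\}$, the name $\nm{x,g}$ maps $j$ to $(x_j,g)$. Distinct pairs $(x,g)$ give distinct names.

P1 has two actions, $\act{on}$ and $\act{off}$, which have no effect except where stated. Choices by \emph{chance} are uniformly random transitions. An action of P2 that is unavailable at a state duplicates an available one.

\medskip\noindent\textbf{Blocks.}
A \emph{record} is a path of $n+2$ states, whose labels give a marker, an $n$-bit \emph{index}, and a data letter. A \emph{block} is a sequence of records. Its first index is $0^n$, the other indices are chosen bit by bit by P2, and it ends after the first record with index $1^n$. A history is \emph{malformed} if some block has two successive complete records in which the second index is not the first plus one. Otherwise it is \emph{well-formed}. A finished block in a well-formed history lists all $2^n$ indices in order.

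In a record whose index $j$ lies in $J$, P2 also chooses a bit $x_j$. These bits form the \emph{counter} $x$ of the block. In the first block, all of them are forced to be $0$. The data letter shows the three bits $x_j$, $(x+1)_j$ and $(x+N)_j$, with sums taken modulo $N^2$. Other records carry a dummy data letter.

All of this needs only polynomially many states. The game recognizes $J$ by counting ones, and it computes the two sums with one carry bit each. The addition of $N$ starts at the first index in $J$ that begins with $1$. Two further bits record whether $x<N$ and whether $x=N^2-1$.

\medskip\noindent\textbf{Rounds.}
The game stores a control state $z$, initially $z_0$. A \emph{round} starts with a block, say with counter $x$. Then P2 chooses a bit $c$. Chance chooses a bit $d$ and a symbol $r\in\Gamma$, where $r$ must be blank if $x<N$. The game computes $(z',\gamma)=\theta(z,r,c,d)$, stores $z'$, and enters a \emph{checkpoint}. We also use this word for a history that ends there. The checkpoint is \emph{final} if $x=N^2-1$, and \emph{rejecting} if it is final and $z'\notin F$.

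\medskip\noindent\textbf{Gadgets.}
A gadget writes a query marker and an index $j\in J$ bit by bit, and then enters a sink. There are four kinds.
\begin{itemize}
\item $\Deny\,\alpha$: P2 chooses $j$. The outcome is $(j,\alpha(j))^+$.
\item $\Fix\,\alpha$: chance chooses $j$ and $\nu\in W$. The outcome is $(j,\nu)^+$ if $\nu\ne\alpha(j)$, and $\I^+$ otherwise.
\item $\Select$: chance chooses $j$, and then P2 chooses $\nu\in W$. The outcome is $(j,\nu)^-$.
\item $\Audit$: chance chooses $j$. The outcome is $\K^+$ if there are at least two blocks and the last two counters, $y$ followed by $x$, satisfy $x_j\ne(y+1)_j$. Otherwise it is $\I^+$.
\end{itemize}
The game does not store the argument $\alpha$. It stores the tag of $\alpha$ and which of the numbers $0$, $x$, $x+1$, $x+N$ is meant, where $x$ is the last counter. The label of the sink shows this information, the kind of gadget, and $\nu$. The goals will look up the required bit.

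There are also four plain sinks with outcomes $\E^+,\E^-,\K^+,\K^-$. The outcomes given so far apply to well-formed histories that end in a sink. \emph{Every other well-formed history has outcome $\E^-$, and every malformed history has outcome $\K^+$.}

\medskip\noindent\textbf{Concurrent moves.}
At the initial state, called the \emph{root}, P2 chooses $\act{trap}$, $\act{pass}$ or $\act{next}$. At a checkpoint, P2 chooses a pair in $\{\act{dodge},\act{face}\}\times\{\act{quit},\act{pass},\act{next},\act{read}\}$. P1 moves at the same time. The successor is uniformly distributed over all items that the following table assigns to the chosen actions.

\begin{center}
\begin{tabular}{lllll}
\hline
State & P2 & For both actions of P1 & Added by $\act{on}$ & Added by $\act{off}$\\
\hline
root & $\act{trap}$ & & $\K^+$ & $\K^-$\\
 & $\act{pass}$ & first round & & $\E^+$, $\K^-$, $\Select$\\
 & $\act{next}$ & first round, $\Fix\nm{0,*}$ & $\E^-$ & $\E^+$, $\K^-$, $\Select$\\
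\hline
checkpoint & $\act{dodge}$ & $\Audit$, $\Deny\nm{x,*}$ & & \\
 & $\act{face}$ & $\Audit$ & $\K^+$ & \\
\cline{2-5}
 & $\act{quit}$ & & & \\
 & $\act{pass}$ & next round, $\Deny\nm{x+N,\gamma}$ & & \\
 & $\act{next}$ & next round, $\Deny\nm{x+N,\gamma}$, $\Fix\nm{x+1,*}$ & $\E^-$ & \\
 & $\act{read}$ & $\Fix\nm{x,r}$ & $\E^-$ & \\
\hline
\end{tabular}
\end{center}

The choices $\act{pass}$ and $\act{next}$ are unavailable at final checkpoints, and $\act{read}$ is unavailable if $x<N$. At a rejecting checkpoint, $\act{on}$ has the effect of $\act{off}$. The state that starts a round does not depend on which actions led to it. Observe that, away from the root, P1's action affects only which sinks can follow.

\medskip\noindent\textbf{Goals.}
We use $k=n+2|\Gamma|+6$ pairwise incomparable goals.
\begin{itemize}
\item For $1\le i\le n$, the goal $\varphi_i$ says that the outcome is some $(j,\nu)^\pm$ in which the $i$th bit of $j$ is $1$.
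\item For $\nu\in W$, the goal $\psi_\nu$ says that the outcome is $(j,\nu)^\pm$ for some $j$.
\item For $\chi\in\{\E,\K,\I\}$, the goal $\psi_\chi$ says that the outcome is $\chi^\pm$.
\item The goal $\varphi_-$ says that the outcome is a lower one.
\end{itemize}

\begin{lemma}\label{lem:goals}
On the histories of $G$, these goals are expressed by LTL$_f$ formulas computable in polynomial time, and they induce the stated order on outcomes.
\end{lemma}
\begin{proof}
For pairwise incomparable goals, $w\succeq w'$ means that every goal satisfied by $w$ is satisfied by $w'$. The goal sets of $\chi^+$ and $\chi^-$ differ only in $\varphi_-$, so $\chi^+\succ\chi^-$. For distinct $\chi$, either the unique satisfied $\psi$-goals differ or the indices $j$ differ. All indices in $J$ have the same number of ones, so the goal sets are incomparable in both cases.

Let the propositions $\mathit{rec}$, $\mathit{qry}$ and $\mathit{cp}$ label record markers, query markers and checkpoints. Let $\mathit{one}$ label index bits equal to $1$. For $e\in\{0,1,N\}$, let $t_e$ label data letters with $(x+e)_j=1$. A history is malformed exactly when it satisfies
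\[
\Eventually\Big(\mathit{rec}\wedge\Next^{n+2}\mathit{rec}\wedge\Next^{2n+3}\mathsf{true}\wedge
\bigvee_{i=1}^n\Big(\Next^{n+2+i}\mathit{one}\oplus\Next^{i}\mathit{one}\oplus\bigwedge_{i<i'\le n}\Next^{i'}\mathit{one}\Big)\Big),
\]
where $\oplus$ is exclusive or. Define
\begin{align*}
q_i&=\Eventually(\mathit{qry}\wedge\Next^i\mathit{one}), &
\mathit{here}&=\mathit{rec}\wedge\textstyle\bigwedge_{i=1}^n(\Next^i\mathit{one}\leftrightarrow q_i),\\
\mathit{two}&=\Eventually(\mathit{cp}\wedge\Next\Eventually\mathit{cp}), &
\mathit{bit}_e&=\Eventually(\mathit{here}\wedge\neg\mathit{two}\wedge\Next^{n+1}t_e),\\
\mathit{three}&=\Eventually(\mathit{cp}\wedge\Next\mathit{two}), &
\mathit{prev}&=\Eventually(\mathit{here}\wedge\mathit{two}\wedge\neg\mathit{three}\wedge\Next^{n+1}t_1).
\end{align*}
Matching a record against an address written at the end of the word is a standard device, in the style of \citet{kv}. Consider a well-formed history that ends in the sink of a gadget with index $j$. It has one query marker, and each of its blocks is followed by a checkpoint. Thus $q_i$ gives the $i$th bit of $j$. The formula $\mathit{bit}_e$ gives $(x+e)_j$ for the last counter $x$. The formula $\mathit{two}$ says that there is a preceding counter $y$, and $\mathit{prev}$ then gives $(y+1)_j$.

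Each goal is therefore a polynomial-size Boolean combination of these formulas and of formulas $\Eventually a$ for sink labels $a$. We write $\psi_\K$ as the negation of the disjunction of the other $\psi$-goals, so that every word satisfies some goal.
\end{proof}

Under the opposite convention, in which satisfying more of the incomparable goals is better, negating $\varphi_-$ gives the same order.

\subsection{Correctness of the Encoding}

A \emph{node of round $p$} is a well-formed checkpoint whose counters are $0,1,\dots,p$. The root is the node of round $-1$. The \emph{children} of a node are the nodes of the next round that extend it. Each child is determined by its triple $(c,d,r)$. A node of round $p$ is \emph{honest} if its read and written symbols satisfy $r_q=\gamma_{q-N}$ for all $N\le q\le p$. Honest nodes correspond to partial plays of the queue game.

Fix a number $\Lambda$ that exceeds the length of every well-formed history with at most $N^2$ blocks and no sink before its last state.

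\begin{lemma}\label{lem:sound}
If Eve has a winning strategy in the queue game, then P1 has a deterministic ND-ASWin strategy.
\end{lemma}
\begin{proof}
Let $\sigma$ be a winning strategy of Eve. The strategy $\pi_1$ plays $\act{on}$ at the honest nodes consistent with $\sigma$, including the root, and plays $\act{off}$ elsewhere. It stops upon entering a sink or reaching length $\Lambda$. Since $\sigma$ is winning, no node at which $\pi_1$ plays $\act{on}$ is rejecting. Suppose that $(\pi_2,\pi_1')$ refutes $\pi_1$, and put $Y=\Omega(\pi_1,\pi_2)$ and $X=\Omega(\pi_1',\pi_2)$.

\emph{Step 1: the refutation selects a name.}
As $\pi_1$ plays $\act{on}$ at the root, the only possible lower outcome in $Y$ is $\E^-$. By (D2),
\[
\E^+\in X,\qquad \E^-\notin X,\qquad \E^-\in Y.
\]
Because $\E^+\in X$, the deviation combines $\act{off}$ with $\act{pass}$ or $\act{next}$ at the root with positive probability. So $\K^-\in X$, and the deviation enters $\Select$. Because $\E^-\notin X$, it never stops at a well-formed history outside the sinks. It therefore completes $\Select$ for every $j$, and there is a name $\alpha$ with $(j,\alpha(j))^-\in X$ for all $j\in J$. Now (D1) gives
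\begin{equation}\label{eq:blocked}
\K^+\notin Y\qquad\text{and}\qquad (j,\alpha(j))^+\notin Y\ \text{ for all }j\in J.
\end{equation}

\emph{Step 2: the actual profile follows the rules.}
Extensions of malformed histories are malformed. So by \eqref{eq:blocked}, the actual profile reaches only well-formed histories. By induction on length, the deviation reaches each of them that does not end in a sink. Indeed, the deviation does not stop at such histories, and any non-sink successor under $\pi_1$ is a successor under both actions of P1. Hence $\pi_2$ does not stop at any of these histories.

Next, every checkpoint reached by the actual profile is a node. Otherwise, take a shortest one that is not. The first counter is forced to be $0$, so this checkpoint follows a non-final node of some round $p\ge0$ and has a counter other than $p+1$. It has at most $N^2$ blocks, so neither player stops inside its $\Audit$ gadget. That gadget yields $\K^+$ for some $j$, contradicting \eqref{eq:blocked}.

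It follows that the actual profile sees at most $N^2$ blocks and stops only in sinks. In particular, it completes every gadget that it enters. By \eqref{eq:blocked}, it never enters $\Deny\,\alpha$. Moreover, it enters $\Fix\,\beta$ only if $\beta=\alpha$, since otherwise chance can choose $j$ and $\nu=\alpha(j)\ne\beta(j)$.

\emph{Step 3: the contradiction.}
Since $\E^-\in Y$, the actual profile reaches the sink $\E^-$. It does so from a node $h$, say of round $p$, where $\pi_1$ plays $\act{on}$ and $\pi_2$ plays $\act{read}$ or $\act{next}$ with positive probability. The node $h$ is honest and consistent with $\sigma$.

In the case of $\act{read}$, we have $p\ge N$ and $\alpha=\nm{p,r_p}=\nm{p,\gamma_{p-N}}$. At the ancestor of $h$ in round $p-N$, P2 plays $\act{pass}$ or $\act{next}$ with positive probability. So the actual profile enters $\Deny\nm{p,\gamma_{p-N}}$, which is impossible.

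In the case of $\act{next}$, we have $\alpha=\nm{p+1,*}$. The actual profile enters the next round, where by Step~2 P2 writes the counter $p+1$ and some bit $c$. Chance can choose the reply of $\sigma$ and the correct read symbol. At the resulting child, $\pi_1$ plays $\act{on}$ and $\pi_2$ does not stop. If $\pi_2$ can play $\act{dodge}$ there, then $\Deny\,\alpha$ is entered. If it can play $\act{face}$, then $\K^+\in Y$. Both are impossible.
\end{proof}

For the converse, we show that every ND-ASWin strategy has to keep track of the queue. Say that $\pi_1$ \emph{claims} a node $h$ if $h$ is not rejecting, $\pi_1$ stops at no prefix of $h$ (including $h$), and $\pi_1$ plays $\act{on}$ at $h$ with positive probability.

\begin{lemma}\label{lem:claims}
Every ND-ASWin strategy $\pi_1$ has the following properties.
\begin{enumerate}
\item The root is claimed.
\item For each claimed non-final node and each bit $c$, some child with Adam's bit $c$ is claimed.
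\item Every claimed child of an honest node is honest.
\end{enumerate}
\end{lemma}
\begin{proof}
We first describe an \emph{attack} on a node $h$ by an available choice $b\in\{\act{next},\act{read}\}$. Let $\alpha$ be the argument of the $\Fix$ gadget that $b$ enters at $h$. The strategy $\pi_2$ is as follows.
\begin{itemize}
\item It writes the blocks and Adam's bits that occur in $h$. It plays $(\act{dodge},\act{pass})$ at the proper ancestors of $h$ and $(\act{dodge},b)$ at $h$, omitting $\act{dodge}$ at the root.
\item If $b=\act{next}$, it then writes the correct next block and a prescribed bit $c$, and plays $(\act{face},\act{quit})$ at the resulting children of $h$.
\item At every other checkpoint it plays $(\act{dodge},\act{quit})$.
\item In $\Select$ it answers $j$ by $\alpha(j)$. In $\Deny\,\beta$ with $\beta\ne\alpha$, it chooses $j$ with $\beta(j)\ne\alpha(j)$.
\end{itemize}
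The strategy $\pi_1'$ always plays $\act{off}$. Both strategies stop upon entering a sink or reaching length $\Lambda$.

Let $Y$ and $X$ be the outcome sets of the actual profile and the deviation. All plays of the deviation end in sinks. We have $\E^+\in X$, and the lower outcomes in $X$ are exactly $\K^-$ and the $(j,\alpha(j))^-$. The only $\Fix$ gadget that can be entered is $\Fix\,\alpha$, so an outcome $(j,\alpha(j))^+$ can arise only from $\Deny\,\alpha$. All blocks are written correctly, so $\K^+$ can arise only from $\act{face}$ at a claimed child of $h$. If $\pi_1$ stops outside a sink, the resulting outcome is $\E^-$. By (D1) and (D2), the attack therefore refutes $\pi_1$ provided that
\begin{quote}
(a) $\E^-\in Y$,\qquad (b) the actual profile does not enter $\Deny\,\alpha$,\\
(c) the actual profile does not play $\act{face}$ at a claimed node.
\end{quote}
If $h$ is claimed, then the actual profile reaches $h$ and then the sink $\E^-$, so (a) holds.

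(1) If $\pi_1$ stops at the root, then $Y=\{\E^-\}$, and the attack on the root by $\act{next}$ refutes it. If $\pi_1$ plays $\act{off}$ with probability one, then against $\act{trap}$ it obtains $\{\K^-\}$, while $\act{on}$ obtains $\{\K^+\}$. So the root is claimed.

(2) Let $h$ be a claimed non-final node of round $p$ with no claimed child for the bit $c$. Attack $h$ by $\act{next}$ with this bit. Then (a) and (c) hold. We have $\alpha=\nm{p+1,*}$, and every denied name with tag $*$ is $\nm{q,*}$ for some $0\le q\le p$. So (b) holds too, and $\pi_1$ is refuted.

(3) Let $h$ be a claimed dishonest child of an honest node, and let $p$ be its round. Then $p\ge N$ and $r_p\ne\gamma_{p-N}$. Attack $h$ by $\act{read}$. Then (a) and (c) hold, and $\alpha=\nm{p,r_p}$. The denied names with tags in $\Gamma$ are $\nm{q+N,\gamma_q}$ for $0\le q<p$, with $\gamma_q$ taken along $h$. Only $q=p-N$ satisfies $q+N\equiv p\pmod{N^2}$, and for this $q$ the tags differ. So (b) holds, and $\pi_1$ is refuted.
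\end{proof}

\begin{theorem}\label{thm:complete}
Problem~\ref{prob} is 2EXPSPACE-complete. It remains hard when P1 has two actions and each outcome occurring in $G$ is comparable to at most one other such outcome.
\end{theorem}
\begin{proof}
For hardness, we reduce from queue games (Lemma~\ref{lem:queue}). If Eve wins, then Lemma~\ref{lem:sound} gives an ND-ASWin strategy. Conversely, given an ND-ASWin strategy, Eve maintains a claimed honest node that represents the play so far, starting at the root. When Adam plays $c$, she moves to a claimed child with this bit and plays the bit $d$ of that child. By Lemma~\ref{lem:claims}, the child exists and is honest. The final node is claimed, hence not rejecting, so Eve wins.

For membership, build $H$ and the sets $R(v)$. Guess a strategy tree of depth at most $5D^4|V|$ in depth-first order, and compute its type from the leaves upward by Lemma~\ref{lem:type}. Each level of the recursion stores a state, a support and at most $|S|$ types of $D^2$ bits. Accept if the type at $v_0$ has no pair $(Y,X)$ with $X\gg Y$. This is correct by Lemma~\ref{lem:horizon}. The space used is polynomial in $\ell$, $|V|$ and $D\le2^{2^k}$, so it is doubly exponential. Removing the nondeterminism squares the space \citep{savitch}.
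\end{proof}

\noindent\textbf{Complexity.}
The product has doubly exponential size. So Problem~\ref{prob} cannot be solved in time polynomial in the product unless 2EXPTIME equals 2EXPSPACE. The next section gives an obstruction that needs no complexity assumption.

\section{Example: A Game Requiring Triply Exponential Memory}

We apply the encoding to the queue game that simply stores Adam's bits. It has $Z=F=\{z_0\}$, alphabet $\Gamma=\{0,1\}$ with blank $0$, and $\theta(z_0,r,c,d)=(z_0,c)$. Eve wins every play. Nevertheless, P1 must remember $N$ bits to avoid being refuted.

\begin{theorem}\label{thm:memory}
For every sufficiently large even $n$, there is an instance of size polynomial in $n$, with $k=n+10$ goals, in which an ND-ASWin strategy exists and every such strategy has at least
\[
2^{N/2}=2^{2^{\Omega(2^k/\sqrt k)}}
\]
memory states, where $N=2^{\binom{n}{n/2}/2}$.
\end{theorem}
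\begin{proof}
Existence follows from Lemma~\ref{lem:sound}. Let $\pi_1$ be an ND-ASWin strategy with $m$ memory states. By Lemma~\ref{lem:claims}, for each string $u=u_0\cdots u_{N-1}\in\{0,1\}^N$ there is a claimed honest node $h_u$ of round $N-1$ in which Adam's bits are $u$.

Suppose that for some $u\ne u'$, the histories $h_u$ and $h_{u'}$ lead to the same state of $H$ and the same memory state. Let $i$ be the first position at which $u$ and $u'$ differ. Since $N+i<N^2$, Lemma~\ref{lem:claims} extends $h_u$ to a claimed honest node $h_u\rho$ of round $N+i$. The symbols read in $\rho$ are $u_0,\dots,u_i$.

The history $h_{u'}\rho$ is also a node. It is claimed, because $\pi_1$ makes the same decisions along $\rho$ in both cases. Its parent is honest, since $u$ and $u'$ agree before position $i$. However, it reads $u_i$ in round $N+i$, whereas $u_i'$ was written in round $i$. This contradicts Lemma~\ref{lem:claims}(3).

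Hence $m|V|\ge2^N$. We have $\log_2|V|\le2^{\mathrm{poly}(n)}\le N/2$ for large $n$, so $m\ge2^{N/2}$. Finally, $\binom{n}{n/2}=\Theta(2^k/\sqrt k)$.
\end{proof}

Odd values of $k$ are covered by adding an incomparable goal that always holds. The bound thus matches Corollary~\ref{cor:upper} up to the constant factor in $2^k/\sqrt k$.

Both lower bounds survive two changes to the model. The strategy in Lemma~\ref{lem:sound} and the refutations in Lemma~\ref{lem:claims} are deterministic, so the bounds also hold if randomization is forbidden. In those refutations P2 stops only in sinks, where the outcome no longer changes, so the bounds also hold if only P1 may stop.

\section{Conclusion}

We determined the complexity and the worst-case memory requirement of non-dominated almost-sure winning in concurrent stochastic games with preferences over LTL$_f$ goals. Existence is 2EXPSPACE-complete, and $k$ goals call for $2^{2^{\Theta(2^k/\sqrt k)}}$ memory states. The three exponentials have separate causes: an outcome is a set of goals, a refutation produces a set of outcomes, and a strategy must remember a set of possible refutations. No change of ranking can therefore make memoryless strategies on the product sufficient. Restricting to complete preferences or to exclusive goals removes one exponential from the memory bound.

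Our constructions use simultaneous moves, and we leave open whether the same lower bounds hold for turn-based games. We also leave open the exact complexity when the product game is given explicitly.

\end{document}
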